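\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximate Equilibria in Expected Polynomial Time for Aggregative Games with a Fixed Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a randomized polynomial-time approximation scheme for Nash equilibrium in aggregative games with a fixed number of actions. In these games every action contributes an integer vector, and a player's payoff is an arbitrary $[0,1]$-valued function, given as a table, of his own action and of the sum of the contributions. We assume neither continuity nor small influence. If every player has $m$ actions and the sum takes $W$ values, a polynomial-time sampling procedure produces a Nash $\eps$-equilibrium with probability at least $(2W)^{-\mathrm{poly}(m/\eps)}$, whatever the number of players. For fixed $m$ and $\eps$ this gives expected polynomial time for:

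1. Weighted anonymous games with polynomially bounded integer weights.

2. Tabulated games among any number of populations, a class that extends from anonymous games to normal form games.

3. Games with bounded real contributions of fixed dimension and efficiently computable payoffs whose Lipschitz constant is polynomially bounded.
\end{abstract}

\section{Introduction}

The idea of looking for an approximate Nash equilibrium in a short list of candidates goes back to Alth\"ofer \cite{althofer} and to Lipton, Markakis, and Mehta \cite{lipton}. Their candidates are the strategies of logarithmic support, and the search takes quasi-polynomial time. Daskalakis and Papadimitriou \cite{oblivious} observed that a long list does no harm if many of its members are equilibria, since random sampling then finds one quickly. Babichenko \cite{bab} carried this argument to $n$-player games that have an equilibrium with small probabilities. He did so by passing to a game among populations whose members react to aggregate behavior. For general normal form games of size $N$ with a fixed number of actions, Babichenko, Barman, and Peretz \cite{bbp} obtained the running time $N^{O(\log\log\log N)}$. Arieli and Babichenko \cite{arieli} obtained polynomial time when a small fraction of the players is excused from the equilibrium condition.

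A second line of work concerns games that are described through an aggregate from the start. Anonymous games with a fixed number of actions have a polynomial-time approximation scheme \cite{anonymous,gt,cds}. These algorithms use the fact that all players contribute to the aggregate in the same way. Kearns and Mansour \cite{km} and Cummings et al.\ \cite{cummings} allow different contributions, but they require every player to have a small influence on the payoffs of the others, as in the Lipschitz games of Azrieli and Shmaya \cite{shmaya}. Some restriction is needed, because every two-player game is aggregative. By Rubinstein's theorem \cite{rubinstein}, tabulated aggregative games with many actions have no approximation scheme under the exponential time hypothesis for PPAD; see \cite[Corollary 4.4]{tullock}.

We show that, for randomized algorithms, a bound on the number of actions is the only restriction needed (Theorem \ref{theo:main} and Corollary \ref{cor:ptas}). With the number of actions and the accuracy fixed, we obtain expected polynomial time in the following cases (Corollary \ref{cor:cases}).

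1. Payoffs are arbitrary functions of a weighted sum with polynomially bounded integer weights, as in weighted voting or in market entry by firms of different sizes. To our knowledge no polynomial-time scheme was known, even for two actions and a scalar sum.

2. The players form any number of populations, and payoffs are tabulated functions of the action counts in each population. One population gives an anonymous game, and populations of size one give a normal form game.

3. The contributions are bounded real vectors of fixed dimension, and the payoffs are efficiently computable with a polynomially bounded Lipschitz constant. Unlike in \cite{km,cummings}, a single player may have a decisive effect.

The first case already shows the difficulty. Players with the weights $1,2,4,\dots$ can be identified from the sum, so they play a general normal form game. Many players with a common weight form an anonymous crowd. A single game can contain both kinds, together with players of every intermediate degree of influence.

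Like \cite{oblivious,bab}, we prove that equilibria are plentiful, but we do not sample from a fixed equilibrium. We let the players respond to noisy reports of their payoffs, and we apply Brouwer's theorem for each value of the noise. The area formula then bounds from below the measure of the reports that lead to an approximate equilibrium. This is the formula behind computations of the expected number of equilibria, such as McLennan's \cite{mclennan}. The main new ingredients are two estimates for sums of independent actions (Propositions \ref{prop:det} and \ref{prop:predict}), and a response rule that reads few of the reports and still satisfies all the players. Smoothing by trembles is taken from \cite{gt,cds}. Our noisy thresholds resemble the sparse vector technique of differential privacy \cite{dwork}, which \cite{cummings} applies to aggregative games for another purpose.

Section \ref{sec:pre} fixes the notation and assigns a weight to every player. Section \ref{sec:main} states the theorem and its consequences. Section \ref{sec:sums} proves the two estimates, and Section \ref{sec:count} proves the theorem. We close with a discussion in Section \ref{sec:disc}.

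\section{Preliminaries}\label{sec:pre}

There are $n$ players, each with the action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Action $a$ of player $i$ has a \emph{contribution} $v_i(a)\in\Z^r$. After a translation we may assume that $v_i(1)=0$. For an action profile $(a_1,\dots,a_n)$ and a set $R$ of players, we write $S_R=\sum_{j\in R}v_j(a_j)$. The sum over all players is $S$, and the sum over all players but $i$ is $S_{-i}$. Let $\cS$ be the set of possible values of $S$, and let $W=|\cS|$. Every $S_R$ lies in $\cS$.

The game is \emph{aggregative} if
\[
u_i(a_1,\dots,a_n)=\varphi_i(a_i,S_{-i})
\]
for some tables $\varphi_i:[m]\times\cS\to[0,1]$. We extend the tables by zero outside $\cS$. The input consists of the contributions and the $nmW$ rational table entries. A mixed profile $x$ is a \emph{Nash $\eps$-equilibrium} if $u_i(x)\ge u_i(a,x_{-i})-\eps$ for all $i$ and $a$. We denote by $P_x$ the law of $S$ under $x$. This law, and all expected payoffs, can be computed in polynomial time by convolution.

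Fix a rational $\eps\in(0,1/2]$. Let $X=\prod_iX_i$ be the set of profiles in which every action has probability at least $\eps/m$. The letter $C$ denotes a quantity that depends only on $m$ and $\eps$ and is at most $(m/\eps)^{O(1)}$. Its value may change from one occurrence to the next. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

We write $H$ for entropy, $I$ for mutual information, and $\KL$ for relative entropy. The Hellinger distance is given by $h(p,q)^2=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. It is a metric that bounds the total variation distance, and $h^2$ is jointly convex. We use the standard inequalities
\begin{equation}\label{eq:standard}
\|p-q\|_1^2\le2\KL(p\|q),\qquad
h(p,q)^2\le\KL(p\|q)\le\Big(2+\log\sup\frac pq\Big)h(p,q)^2 .
\end{equation}

\subsection{Influence}

Let $q\in[0,1]^n$ be a vector of \emph{densities}. Let the random set $R$ contain each player $j$ independently with probability $q_j$, and let all actions be independent and uniform. Put $\cH(q)=H(S_R\mid R)$. This function is multilinear and takes values in $[0,\log W]$. The \emph{influence} of player $j$ is
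\[
\iota_j(q)=\frac{\partial\cH}{\partial q_j}(q)=I(a_j;S_{R\cup\{j\}}\mid R)\in[0,\log m].
\]
It does not depend on $q_j$. It is nonincreasing in $q$, because an additional independent summand cannot add information. (This is the submodularity of the entropy of sums; see \cite{madiman}.) Hence, for $q'\le q$,
\begin{equation}\label{eq:sub}
\sum_j(q_j-q'_j)\,\iota_j(q)\le\cH(q)-\cH(q').
\end{equation}
We abbreviate $\iota_j=\iota_j(\eps,\dots,\eps)$. By \eqref{eq:sub}, $\sum_j\iota_j\le\eps^{-1}\log W$.

\begin{remark}\label{rem:hide}
Say that a random vector $T$ \emph{hides} player $j$ if its law is a mixture of translates of laws of $S_{-j}$ under profiles in $X$. A strategy in $X_i$ plays uniformly with probability $\eps$. So we can write $T=S_R+T'$, where $R$ contains each player other than $j$ independently with probability $\eps$, and, given $R$, the actions in $R$ are uniform and independent of $T'$. Revealing $R$ and $T'$ shows that
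\[
I(a_j;T+v_j(a_j))\le\iota_j
\]
for an independent uniform $a_j$. Each of the $m$ laws of $T+v_j(a)$ is therefore within relative entropy $m\iota_j$ of their average. It follows that
\begin{equation}\label{eq:hide}
h(T+v_j(a),T)\le2\sqrt{m\iota_j}\qquad\text{for every }a.
\end{equation}
\end{remark}

\subsection{From influences to weights}

We now sort the players by the density of noise that is needed to make their influence small. Put $\kappa=\eps^2/(8m)$ and $t^*=\lceil\log_4n\rceil$.

\begin{proposition}\label{prop:weights}
A randomized polynomial-time procedure divides the players into \emph{heavy} and \emph{light} ones, gives each light player a class $t_j\in\{0,\dots,t^*\}$, and gives each player a weight $w_j\le C$ that is a positive multiple of $1/n$. For $0\le t\le t^*$ define
\[
q^t_j=\begin{cases}\frac\eps2\,2^{-t-t_j}&\text{if $j$ is light and }t_j\ge t,\\0&\text{otherwise,}\end{cases}
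\qquad d_t=\sum_jq^t_j\,\iota_j(q^t).
\]
With probability at least $1/2$ the following properties hold.

(P1) $\iota_j(q^t)\le2\kappa$ whenever $q^t_j>0$, and $\sum_td_t\le2\log W$.

(P2) $w_j\ge\iota_j$ for all players, $w_j\ge4^{-t_j}$ for light players, $w_j\ge1$ for heavy players, and $\sum_jw_j\le C\log(2W)$.
\end{proposition}

\begin{proof}
An influence can be estimated within $\min(\kappa/2,1/n)$, with high probability, by sampling $R$ and computing the entropies by convolution. We use polynomially many estimates, and we assume that all of them are accurate.

Go through the stages $t=t^*,t^*-1,\dots,0$. At stage $t$, the players who already have a class get the density $q^t_j$. All other players are candidates and get the density $\frac\eps24^{-t}$. As long as some candidate has estimated influence above $3\kappa/2$ at the current densities, remove him, which means that his density is zero for the rest of the stage. The remaining candidates receive the class $t$, so the stage ends with the densities $q^t$. The players who never receive a class are heavy.

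A player has influence at most $2\kappa$ when he receives his class, and $q^t$ increases as $t$ decreases. Moreover, $q^t-q^{t+1}\ge q^t/2$, where $q^{t^*+1}=0$. Thus \eqref{eq:sub} gives $d_t\le2(\cH(q^t)-\cH(q^{t+1}))$, and (P1) follows.

Let $J$ be any set of players removed at stage $t$. Start from $q^t$ and restore the members of $J$ in the reverse order of their removal. By monotonicity, each has influence at least $\kappa$ when he is restored. Therefore
\[
\kappa\,\tfrac\eps2\,4^{-t}|J|\le\cH\big(q^t+\tfrac\eps24^{-t}\mathbf 1_J\big)-\cH(q^t).
\]
If $J$ is class $t-1$, the right side is at most $\cH(q^{t-1})-\cH(q^t)$. Since also $n4^{-t^*}\le1$, the sum of $4^{-t_j}$ over the light players is at most $C\log(2W)$. Taking $t=0$ and $J$ the set of heavy players, we see that there are at most $C\log W$ of them.

Finally, add $1/n$ to the estimate of $\iota_j$, add $4^{-t_j}$ if $j$ is light and $1$ if $j$ is heavy, and round up to a multiple of $1/n$. These weights satisfy (P2).
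\end{proof}

From now on we assume (P1) and (P2). We put
\[
D=\lceil\log(2W)\rceil+2m\sum_jw_j,\qquad
\|x-x'\|_w^2=\sum_jw_j\|x_j-x'_j\|^2 .
\]
Note that $D\le C\log(2W)$.

\section{Aggregative Games and Population Games}\label{sec:main}

\begin{theorem}\label{theo:main}
There are an absolute constant $c$ and a randomized algorithm with the following property. The input is a rational $\eps\in(0,1/2]$ and a tabulated aggregative game with payoffs in $[0,1]$, with $m$ actions for every player, and with $W$ possible sums. The algorithm runs in time polynomial in the input length and $1/\eps$. Its output is a Nash $\eps$-equilibrium with probability at least
\[
(2W)^{-(m/\eps)^c}.
\]
\end{theorem}

The bound on the probability involves neither the number of players nor the dimension of the contributions. Since the output can be checked in polynomial time, we may repeat the algorithm until it succeeds.

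\begin{corollary}\label{cor:ptas}
Fix $m$ and $\eps$. A Nash $\eps$-equilibrium of a tabulated aggregative game with $m$ actions for every player can be found in expected time polynomial in the input length.
\end{corollary}

\begin{corollary}\label{cor:cases}
Fix $m$ and $\eps$. A Nash $\eps$-equilibrium can be found in expected polynomial time in each of the following classes of $n$-player $m$-action games with payoffs in $[0,1]$.

1. The contributions lie in $\{-M,\dots,M\}^r$, where $r$ is fixed and $M\le n^{O(1)}$. The functions $\varphi_i$ are arbitrary and can be evaluated in polynomial time.

2. The players are partitioned into any number of populations. Each payoff is given as a table indexed by the player's action and by the number of opponents who choose each action in each population.

3. The contributions lie in $[-1,1]^r$, where $r$ is fixed. The functions $\varphi_i(a,\cdot)$ on $\R^r$ can be evaluated in polynomial time and have Lipschitz constant $M\le n^{O(1)}$ in the maximum norm.
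\end{corollary}

\begin{proof}
In the first case $W\le(2nM+1)^r$, so the tables can be written down. In the second case let $v_i(a)$ be the unit vector indexed by $a$ and the population of $i$. Each given table then has at least $W$ entries. In the third case round the contributions to multiples of $1/\lceil4nM/\eps\rceil$. Payoffs change by at most $\eps/4$, so an $\eps/2$-equilibrium of the rounded game suffices, and the first case applies.
\end{proof}

With populations of size one, the second case lowers the bound $N^{O(\log\log\log N)}$ of \cite{bbp} to expected polynomial time. The next two sections prove Theorem \ref{theo:main}.

\section{Sums of Independent Actions}\label{sec:sums}

\subsection{The sensitivity of payoffs}

A small change in the strategies of many players can move the sum, and with it all the payoffs, by a large amount. The first estimate says that this happens in few directions. The product of the resulting expansion factors is polynomial in $W$.

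\begin{proposition}\label{prop:det}
Let $x\in X$. Let $f:[m]^n\to\R^k$ depend on the actions of the light players only through the sum of their contributions. Define
\[
g_j(a)=\E_x[f\mid a_j=a]-\frac1m\sum_b\E_x[f\mid a_j=b],\qquad
\Gamma_j=\frac1m\sum_ag_j(a)g_j(a)^{\mathsf T}.
\]
Then
\[
\log\det\Big(\Id+\sum_j\frac{\Gamma_j}{w_j}\Big)\le C\big(\E_x\|f\|^2+\log W\big).
\]
\end{proposition}

The idea is to condition on the actions of a sparse random set of players. The conditional expectation of $f$ is almost linear in these actions, as in the variance drop argument of \cite{abbn}. It is also a function of their sum, and the sum cannot determine many linear statistics.

\begin{proof}
Let $f=\sum_{J\subseteq[n]}f_J$ be the orthogonal Hoeffding decomposition under $x$ \cite{hoeffding}. Here $f_J$ depends only on the actions in $J$ and has mean zero in each of them. The function $g_j$ is $f_{\{j\}}$, centered under the uniform distribution. As $x\in X$, we get
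\begin{equation}\label{eq:bessel}
\sum_j\tr\Gamma_j\le\eps^{-1}\E_x\|f\|^2 .
\end{equation}

\emph{Step 1: a linear statistic is almost determined by the sum.}
Fix $t$ and write $q=q^t$. Draw the actions from $x$. Given $a_j$, put $j$ in a set $R$ with probability $q_j/(m\,x_j(a_j))$, independently across players. Then $j\in R$ with probability $q_j$, and given $R$ the actions in $R$ are independent and uniform. Let $O_j=a_j$ if $j\in R$, and $O_j=*$ otherwise.

Let $\psi(a_j)$ have mean zero under $x_j$, and let $\E_u$ denote the uniform average over $[m]$. Then
\[
\E\big(\E[\psi\mid O_j]\big)^2=q_j\E_u\psi^2+\frac{q_j^2}{1-q_j}(\E_u\psi)^2\le\frac{2q_j}\eps\,\E_x\psi^2 .
\]
Conditioning on $O=(O_j)$ acts on each player separately. Hence the functions $\E[f_J\mid O]$ are orthogonal, and their squared norms are at most $\E\|f_J\|^2\prod_{j\in J}(2q_j/\eps)$. For a set $J$ of light players put $t(J)=\min_{j\in J}t_j$. The terms with $|J|\ge2$ have total squared norm at most $16^{-t}\delta_t$, where
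\[
\delta_t=\sum_{\substack{J\text{ light},\ |J|\ge2\\ t(J)\ge t}}4^{\,t-t(J)}\,\E\|f_J\|^2,
\qquad\sum_t\delta_t\le\tfrac43\,\E_x\|f\|^2 .
\]
The terms with $|J|\le1$ add up to $\sum_{j\in R}g_j(a_j)$ plus a function of $R$. Since $R$ consists of light players, $\E[f\mid O]$ is a function of $(R,S_R)$. So $\sum_{j\in R}g_j(a_j)$ is within squared $L^2$ distance $16^{-t}\delta_t$ of a function of $(R,S_R)$.

\emph{Step 2: telescoping the determinant.}
Define
\[
\Sigma_t=16^t\sum_jq^t_j\Gamma_j,\qquad M_{-1}=\Id+\sum_j\Gamma_j,\qquad M_t=M_{t-1}+\Sigma_t .
\]
The coefficient of $\Gamma_j$ in $\Sigma_t$ is $\frac\eps22^{3t-t_j}$ for $t\le t_j$. Therefore $\Sigma_t\preceq8M_{t-1}$. At $t=t_j$ the coefficient is $\frac\eps24^{t_j}$, so (P2) gives $\sum_j\Gamma_j/w_j\preceq\frac2\eps(M_{t^*}-\Id)$. Put $\alpha_t=\tr(M_{t-1}^{-1}\Sigma_t)$. Then
\[
\log\det\Big(\Id+\sum_j\frac{\Gamma_j}{w_j}\Big)\le\frac2\eps\log\det M_{t^*}\le\frac2\eps\Big(\sum_j\tr\Gamma_j+\sum_t\alpha_t\Big).
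\]
In view of \eqref{eq:bessel} and (P1), it remains to prove that
\begin{equation}\label{eq:alpha}
\alpha_t\le2\delta_t+32\,m\,d_t .
\end{equation}

\emph{Step 3: the sum determines few linear statistics.}
Let the coordinates of $\chi:[m]\to\R^{m-1}$ be an orthonormal basis of the functions with mean zero under the uniform distribution. Write $4^tM_{t-1}^{-1/2}g_j(a)=G_j\chi(a)$, and put $Z=\sum_{j\in R}G_j\chi(a_j)$. The covariance matrix $\sum_jq_jG_jG_j^{\mathsf T}$ of $Z$ has trace $\alpha_t$ and is at most $8\,\Id$. Since $M_{t-1}\succeq\Id$, Step 1 gives
\[
\alpha_t\le\delta_t+\E\big\|\E[Z\mid R,S_R]\big\|^2 .
\]

For $j\in R$ let $\psi_j=\E[\chi(a_j)\mid R,S_R]$. Let $K$ be the matrix with the blocks $K_{jl}=\E[\psi_j\psi_l^{\mathsf T}\mid R]$, for $j,l\in R$. Then $0\preceq K\preceq\Id$, so $\|K\|^2\le\tr K$. The number $\|\psi_j\|^2$ is $m$ times the squared Euclidean distance between the conditional law of $a_j$ and the uniform law. By Pinsker's inequality in \eqref{eq:standard},
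\[
\E\big[\|\psi_j\|^2\mid j\in R\big]\le2m\,\iota_j(q),\qquad\text{and so}\qquad\E\|K\|^2\le2m\,d_t .
\]
Now expand
\[
\E\big\|\E[Z\mid R,S_R]\big\|^2=\E\sum_{j,l\in R}\langle G_j^{\mathsf T}G_l,K_{jl}\rangle .
\]
By (P1), the terms with $j=l$ contribute at most $4m\kappa\sum_jq_j\|G_j\|^2\le\alpha_t/4$. For the other terms, note that
\[
\E\sum_{j\ne l\in R}\|G_j^{\mathsf T}G_l\|^2\le\Big\|\sum_jq_jG_jG_j^{\mathsf T}\Big\|^2\le8\alpha_t .
\]
By Cauchy--Schwarz they contribute at most $4\sqrt{m\alpha_td_t}\le\alpha_t/4+16md_t$. This proves \eqref{eq:alpha}.
\end{proof}

\subsection{Predicting the law of the sum}

The laws $P_x$ and $P_{x'}$ can be far apart even if $\|x-x'\|_w$ is small, because their locations may differ. The second estimate says that a single value of the sum is enough to correct the location.

For $U\in[0,1]^n$, let $s(x,U)\in\cS$ be the sum obtained when every player $j$ chooses the $U_j$-quantile of $x_j$. For $\rho\in(0,1/2]$, let $Q_{x,\rho}$ be the law of
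\[
S+\sum_j\sum_{a\ge2}z_{j,a}\,v_j(a).
\]
Here $S$ has law $P_x$, and the $z_{j,a}$ are independent integers with the law $\pi(z)=\frac{1-\rho}{1+\rho}\rho^{|z|}$. We write $Q+s$ for the translate of a law $Q$ by $s$.

\begin{proposition}\label{prop:predict}
Let $x,x'\in X$ satisfy $\|x-x'\|_w\le\frac7\eps\rho\sqrt D$, and let $U$ be uniform. Then
\[
\E_U\KL\big(P_x\,\big\|\,Q_{x',\rho}+s(x,U)-s(x',U)\big)\le C\rho^{1/3}D .
\]
\end{proposition}

\begin{proof}
Put $Q=Q_{x',\rho}$, $V=-\log Q$, $\lambda=\log(1/\rho)$, and $\delta_j=\|x_j-x'_j\|$. The function $V$ is finite on the lattice generated by the contributions, which contains all the points considered below. By assumption,
\begin{equation}\label{eq:close}
\sum_jw_j(\delta_j+\rho)^2\le C\rho^2D .
\end{equation}
Let $S\sim P_x$ be independent of $U$. The quantity to be bounded is
\begin{equation}\label{eq:cross}
\E\,V\big(S-s(x,U)+s(x',U)\big)-H(P_x).
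\end{equation}

\emph{Step 1: $H(Q)\le H(P_x)+C\lambda\rho D$.}
Pass from $x$ to $x'$ one player at a time. When we change player $j$, the sum $T$ of the others hides him. The difference $H(T+v_j(a_j))-H(T)$ is a nonnegative concave function of the law of $a_j$. By Remark \ref{rem:hide} it is at most $w_j$ at the uniform law, and hence at most $mw_j$ everywhere. A concave function with these bounds is $Cw_j$-Lipschitz on $X_j$. So $H(P_{x'})-H(P_x)\le C\sum_jw_j\delta_j\le C\rho D$.

Next add the terms $z_{j,a}v_j(a)$ one at a time. The current sum $T$ hides $j$. Let $p_z$ be the law of $T+zv_j(a)$, and let $\bar p=\sum_z\pi(z)p_z$. By \eqref{eq:hide} and convexity, $h(p_z,\bar p)^2\le Cw_j(z^2+\rho)$. Also $p_z/\bar p\le1/\pi(z)$. By \eqref{eq:standard}, the entropy increases by
\[
\sum_z\pi(z)\KL(p_z\|\bar p)\le Cw_j\sum_z\pi(z)(1+\lambda|z|)(z^2+\rho)\le Cw_j\lambda\rho .
\]
Summing over $j$ and $a$ completes this step.

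\emph{Step 2: the differences of $V$.}
Write $\nabla_{j,a}V(s)=V(s+v_j(a))-V(s)$ for $a\ge2$. We claim that
\begin{equation}\label{eq:grad}
|\nabla_{j,a}V(s)|\le\lambda,\qquad\sum_{j,a}\big(\nabla_{j,a}V(s)\big)^2\le\frac{C\lambda^2}\rho\,V(s).
\end{equation}
The argument follows the entropic proof of Chang's inequality \cite{imr}. The event $z_{j,a}\le-1$ has probability $p_0=\rho/(1+\rho)$. Let $p=p_{j,a}$ be its probability conditional on the total being $s$. The ratio $\pi(z+1)/\pi(z)$ equals $1/\rho$ for $z\le-1$ and $\rho$ otherwise. Therefore
\[
\frac{Q(s+v_j(a))}{Q(s)}=1+(p-p_0)\Big(\frac1\rho-\rho\Big)\in\Big[\rho,\frac1\rho\Big],
\]
which proves the first claim. By treating the case $p\in[p_0/2,2p_0]$ and its complement separately, we also get
\[
\big(\nabla_{j,a}V(s)\big)^2\le C\lambda^2\rho^{-1}(\sqrt p-\sqrt{p_0})^2 .
\]
The last square is at most the relative entropy of the conditional law of $z_{j,a}$ with respect to $\pi$. The $z_{j,a}$ are independent, and we condition on an event of probability $Q(s)$. So these relative entropies add up to at most $V(s)$. This proves \eqref{eq:grad}.

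\emph{Step 3: replacing the summands.}
We use Lindeberg's method. Let $\mathbf e_2,\dots,\mathbf e_m$ be the unit vectors of $\Z^{m-1}$, and let $\mathbf e_1=0$. Extend $v_j$ linearly by $v_j(\mathbf e_a)=v_j(a)$. Write $|\eta|$ for the $\ell_1$ norm. Define
\[
\eta_j=\mathbf e_{a_j}-\mathbf e_{b_j}+\mathbf e_{b'_j},\qquad
\eta'_j=\mathbf e_{a'_j}+\sum_{a\ge2}z_{j,a}\mathbf e_a .
\]
Here $a_j\sim x_j$ and $a'_j\sim x'_j$, and $b_j,b'_j$ are the $U_j$-quantiles of $x_j,x'_j$. Then $\sum_jv_j(\eta_j)$ is the argument of $V$ in \eqref{eq:cross}, and $\sum_jv_j(\eta'_j)$ has the law $Q$. The vectors $\eta_j$ and $\eta'_j$ have the same mean. Since $\Pr(b_j\ne b'_j)\le C\delta_j$, a comparison of both laws with the law of $\mathbf e_{a'_j}$ gives
\begin{equation}\label{eq:laws}
\sum_\eta\big|\Pr(\eta_j=\eta)-\Pr(\eta'_j=\eta)\big|\,(1+|\eta|)^3\le C(\delta_j+\rho).
\end{equation}

For $t\in[0,1]$, let each player independently use $\eta_j$ with probability $t$ and $\eta'_j$ otherwise. Let $T$ be the resulting sum, and let $T_j$ be the sum without player $j$. Note that $T_j$ hides $j$. Put
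\[
\Phi(t)=\E V(T),\qquad V_j(\eta)=\E V(T_j+v_j(\eta)),\qquad\gamma_j=\sum_{a\ge2}\E\big(\nabla_{j,a}V(T)\big)^2 .
\]
These are finite by \eqref{eq:grad}, and $\Phi'(t)=\sum_j\big(\E V_j(\eta_j)-\E V_j(\eta'_j)\big)$.

Let $p^\eta$ be the law of $T_j+v_j(\eta)$. The second difference of $V_j$ at $\eta$ in the directions $\mathbf e_a,\mathbf e_b$ equals
\begin{equation}\label{eq:second}
\sum_s\big(p^{\eta+\mathbf e_a}(s)-p^\eta(s)\big)\nabla_{j,b}V(s).
\end{equation}
By \eqref{eq:hide} we have $h(p^{\eta+\mathbf e_a},p^\eta)^2\le Cw_j$ and $h(p^\eta,T)^2\le Cw_j(1+|\eta|)^2$. The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ then gives
\[
\sum_sp^\eta(s)\big(\nabla_{j,b}V(s)\big)^2\le2\gamma_j+C\lambda^2w_j(1+|\eta|)^2 .
\]
Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ in \eqref{eq:second} and apply Cauchy--Schwarz. This bounds \eqref{eq:second} in absolute value by $(1+|\eta|)\,\Xi_j$, where
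\[
\Xi_j=C\sqrt{w_j(\gamma_j+\lambda^2w_j)} .
\]
Summing along lattice paths from $0$, we see that $V_j(\eta)$ differs from an affine function of $\eta$ by at most $(1+|\eta|)^3\,\Xi_j$. The affine part has the same expectation at $\eta_j$ and at $\eta'_j$. By \eqref{eq:laws}, Cauchy--Schwarz, \eqref{eq:close}, and \eqref{eq:grad},
\[
\Phi'(t)\le C\sum_j(\delta_j+\rho)\,\Xi_j\le C\lambda\sqrt{\rho D}\,\sqrt{\Phi(t)+D}.
\]
Hence $\sqrt{\Phi(1)+D}\le\sqrt{\Phi(0)+D}+C\lambda\sqrt{\rho D}$. By Step 1, $\Phi(0)=H(Q)\le CD$. So $\Phi(1)\le H(Q)+C\lambda\sqrt\rho\,D$. Using Step 1 once more, we find that \eqref{eq:cross} is at most $C\lambda\sqrt\rho\,D\le C\rho^{1/3}D$.
\end{proof}

\section{Sampling an Equilibrium}\label{sec:count}

\subsection{From reports to strategies}

Let $L$ be the least integer with $4^L>nD$. For $\ell\ge1$ put
\[
\mu_\ell=4^{1-\ell},\qquad\beta_\ell=\beta_1\ell^3,\qquad\tau_\ell=\sum_{i=1}^\ell\frac{\eps}{2i^2}<\eps,
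\]
and let $\mu_0=1$ and $\tau_0=0$. Let $c_1$ be the absolute constant of Proposition \ref{prop:noise} below. Choose an integer $\beta_1\ge10$, and then $\omega>0$ with $1/(n\omega)$ an integer, such that
\begin{equation}\label{eq:param}
2c_1\beta_\ell^3\Big(\omega+e^{-\beta_\ell\eps/(2\ell^2)}\Big)\le\mu_{\ell+1}\qquad\text{for }1\le\ell\le L .
\end{equation}
This is possible with $\beta_1=O(\eps^{-2})$ and with $1/\omega$ polynomial in $n$, $D$, and $1/\eps$.

We describe payoffs by the expectations of \emph{tests}. A heavy player $i$ has the $m$ tests $\varphi_i(a,S_{-i})$. These form a list $\cC_0$. A light player $i$ has the $2m$ tests $\varphi_i(a,S)$ and $1-\varphi_i(a,S)$, each repeated $w_i/\omega$ times. These form a list $\cC$. We have $|\cC_0|\le D$ and $\omega|\cC|\le D$. Let $F^0(x)$ and $F(x)$ be the vectors of expectations of the two lists under $x$.

The tests in $\cC$ are functions of $S$. Let $f(s)\in[0,1]^\cC$ be their vector of values at $S=s$, and let $Y$ be the convex hull of $f(\cS)$. Then $F(x)\in Y$. A light player has $\iota_i\le\iota_i(q^0)\le2\kappa$, so \eqref{eq:hide} gives
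\begin{equation}\label{eq:light}
\big|\E_x\varphi_i(a,S)-u_i(a,x_{-i})\big|\le\eps\qquad\text{for all }x\in X .
\end{equation}

A \emph{report} is a tuple $\theta=(\theta^0,\theta^1,\dots,\theta^L)$ with $\theta^0\in\R^{\cC_0}$ and $\theta^\ell\in\R^\cC$ for $\ell\ge1$. We turn it into successive estimates $\hat y^\ell$ of the light tests. Start with $\hat y^0=0$. For $\ell=1,\dots,L$, let $(\hat y^\ell,y^\ell)$ be the unique minimizer of
\begin{equation}\label{eq:qp}
\omega\|\hat y-\hat y^{\ell-1}\|^2+\mu_\ell\Big(\omega\|y\|^2+\|(y-\theta^\ell)_+\|^2\Big)
\end{equation}
subject to $y\in Y$ and $\|\hat y-y\|_\infty\le\tau_{\ell-1}$. Each coordinate $\hat y^\ell_c$ is the point nearest to $\hat y^{\ell-1}_c$ among those within $\tau_{\ell-1}$ of $y^\ell_c$. So $\hat y^\ell$ lies in $[0,1]^\cC$ and takes the same value on all copies of a test.

For $p\in\R^m$, let $\sigma(p)$ maximize $\langle x_i,p\rangle-\frac\eps2\|x_i\|^2$ over $X_i$. This is the projection of $p/\eps$ on $X_i$, so $\sigma$ is $1/\eps$-Lipschitz. For $0\le\ell\le L$ we define a profile $x^\ell\in X$. A heavy player applies $\sigma$ to his $m$ entries of $\theta^0$. A light player applies $\sigma$ to the entries of $\hat y^\ell$ for his tests $\varphi_i(a,S)$. The \emph{response} to the report is $x(\theta)=x^L$.

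Call $c\in\cC$ \emph{active at level} $\ell$ if $\theta^\ell_c<y^\ell_c$. Let $A_\ell$ be the set of these coordinates, let $A_0=\cC_0$, and let $A=(A_0,\dots,A_L)$. The \emph{record} of $\theta$ is the pair $(A,\theta_A)$, where $\theta_A$ lists the active entries.

\begin{remark}\label{rem:decode}
The response has two properties.

(R1) For any two reports,
\[
\|x(\theta)-x(\theta')\|_w^2\le C\sum_{\ell=0}^L\mu_\ell\|\theta^\ell-\theta'^\ell\|^2 .
\]
Indeed, $\|(y-\theta^\ell)_+\|^2$ is the minimum of $\|\bar y-\theta^\ell\|^2$ over $\bar y\ge y$. So \eqref{eq:qp} projects $(\hat y^{\ell-1},0,\theta^\ell)$ on a fixed polyhedron of triples $(\hat y,y,\bar y)$, in the Euclidean norm with weights $(\omega,\mu_\ell\omega,\mu_\ell)$. Projections do not increase distances. Writing $\Delta$ for the difference between the two runs, we obtain
\[
\omega\|\Delta\hat y^\ell\|^2\le\omega\|\Delta\hat y^{\ell-1}\|^2+\mu_\ell\|\Delta\theta^\ell\|^2,
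\]
and (R1) follows.

(R2) Suppose that inactive entries $\theta^\ell_c$ are replaced by other values that are at least $y^\ell_c$. Then no $\hat y^\ell$ or $y^\ell$ changes, because the gradient of \eqref{eq:qp} at the old minimizer does not change. Hence all $y^\ell$ and $x^\ell$ are functions of the record, and they can be computed with every inactive entry set to $1$. The reports with a given record are exactly those that extend $\theta_A$ by entries $\theta^\ell_c\ge y^\ell_c$.
\end{remark}

\subsection{Noisy reports}

Let the noise $\xi=(\xi^0,\dots,\xi^L)$ have independent entries. The entries of $\xi^0$ are uniform on $[-\eps,\eps]$. For $\ell\ge1$, the entries of $\xi^\ell$ have the logistic distribution function
\[
\Psi_\ell(t)=\frac{\omega}{\omega+e^{-\beta_\ell t}} .
\]
For $z\in\R^\cC$, put $N_\ell(z)=|\{c:\xi^\ell_c<z_c\}|$ and $\Lambda_\ell(z)=\E N_\ell(z)=\sum_c\Psi_\ell(z_c)$.

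\begin{proposition}\label{prop:noise}
There is an absolute constant $c_1$ such that, for each $\ell\ge1$, the following holds with probability at least $1-1/\beta_\ell$. First, $\|(-\xi^\ell)_+\|^2\le D$. Second, every $z\in Y-Y$ with $\|(z-\xi^\ell)_+\|^2\le3D$ satisfies
\[
N_\ell(z)+\Lambda_\ell(z)\le c_1\beta_\ell^3D .
\]
\end{proposition}

\begin{proof}
We omit the index $\ell$. A scalar added to a vector is added to each coordinate. Since $\E(-\xi_c)_+^2\le2\omega/\beta^2$, the first claim fails with probability at most $2/\beta^2$. The set $B=\{c:\xi_c<2\}$ has expected size $\Psi(2)|\cC|\le De^{2\beta}$. So $|B|\le De^{3\beta}$ except with probability $e^{-\beta}$.

Let $k=8\beta^3$. Consider the averages $\hat z$ of $k$ vectors of the form $f(s)-f(s')$, with $s,s'\in\cS$. There are at most $e^{2kD}$ of them. At a fixed vector, $N$ is a sum of independent indicators, so $\E e^{N}\le e^{2\Lambda}$ and $\E e^{-N}\le e^{-\Lambda/2}$. Except with probability $2e^{-k}$, all these averages therefore satisfy
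\[
N(\hat z+1/\beta)\le2\Lambda(\hat z+1/\beta)+3kD,\qquad
\Lambda(\hat z-2/\beta)\le2N(\hat z-2/\beta)+6kD .
\]
The three failure probabilities add up to at most $1/\beta$.

Now let $z$ be as in the statement. As in \cite{althofer,lipton}, sample an average $\hat z$ with mean $z$. By Hoeffding's inequality, each coordinate belongs to $B'=\{c:|\hat z_c-z_c|>1/\beta\}$ with probability at most $2e^{-4\beta}$. So we can fix $\hat z$ with $|B\cap B'|+\Psi(2)|B'|\le D$. All vectors below have entries at most $2$, so $B'$ contributes at most $D$ to each value of $N$ or $\Lambda$. Using $\Psi(t+t')\le e^{\beta t'}\Psi(t)$ for $t'\ge0$, we obtain
\begin{align*}
\Lambda(z)&\le e^3\Lambda(\hat z-2/\beta)+D\le e^3\big(2N(z-1/\beta)+2D+6kD\big)+D,\\
N(z)&\le N(\hat z+1/\beta)+D\le2e^2\Lambda(z)+3kD+3D .
\end{align*}
Finally, $N(z-1/\beta)\le\beta^2\|(z-\xi)_+\|^2\le3\beta^2D$.
\end{proof}

Call $\xi$ \emph{regular} if the conclusion of Proposition \ref{prop:noise} holds at every level. This has probability at least $1/2$. For every $\xi$, Brouwer's theorem gives a report that describes its own response up to the noise:
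\begin{equation}\label{eq:fixed}
\theta^0=F^0(x(\theta))+\xi^0,\qquad\theta^\ell=F(x(\theta))+\xi^\ell\quad(1\le\ell\le L).
\end{equation}
Call a record with response $x$ \emph{good} if it has the following properties, where (G2) and (G3) are required for all $1\le\ell\le L$.

(G1) $x$ is a Nash $\frac{11}2\eps$-equilibrium, and $\theta^0\in[-1,2]^{\cC_0}$.

(G2) $|A_\ell|+\Lambda_\ell(y^\ell-F(x))\le c_1\beta_\ell^3D$.

(G3) $\|x-x^{\ell-1}\|_w\le\frac7\eps2^{-\ell}\sqrt D$.

\begin{proposition}\label{prop:good}
If $\xi$ is regular, then every solution of \eqref{eq:fixed} has a good record.
\end{proposition}

\begin{proof}
Let $y^*=F(x)$. We prove by induction on $\ell$ that
\begin{equation}\label{eq:wrong}
\omega\,\big|\{c:|\hat y^\ell_c-y^*_c|>\tau_\ell\}\big|\le\mu_{\ell+1}D .
\end{equation}
For $\ell=0$ this follows from $\omega|\cC|\le D$. Assume it for $\ell-1$. In \eqref{eq:qp}, try $y=y^*$ together with the feasible $\hat y$ nearest to $\hat y^{\ell-1}$. The value is at most $3\mu_\ell D$. So, with $z=y^\ell-y^*$,
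\begin{equation}\label{eq:value}
\omega\|\hat y^\ell-\hat y^{\ell-1}\|^2\le3\mu_\ell D,\qquad\|(z-\xi^\ell)_+\|^2\le3D .
\end{equation}
Since $|A_\ell|=N_\ell(z)$, regularity gives (G2).

Put $\gamma=\eps/(2\ell^2)$. Every light test comes with its complement, so
\[
\omega\,\big|\{c:|z_c|>\gamma\}\big|\le\frac{2\omega\Lambda_\ell(z)}{\Psi_\ell(\gamma)}=2\Lambda_\ell(z)\big(\omega+e^{-\beta_\ell\gamma}\big)\le\mu_{\ell+1}D
\]
by \eqref{eq:param}. As $\|\hat y^\ell-y^\ell\|_\infty\le\tau_{\ell-1}$, this proves \eqref{eq:wrong}. Summing the square roots of the first bound in \eqref{eq:value} over the levels $\ell,\dots,L$ gives (G3).

Every light test has at least $1/(n\omega)$ copies, and $\mu_{L+1}D<1/n$. So at $\ell=L$ the set in \eqref{eq:wrong} is empty. By \eqref{eq:light} and \eqref{eq:fixed}, every player therefore applies $\sigma$ to a vector that is within $2\eps$ of his true payoffs in each coordinate. He loses at most $4\eps$ from this error, $\eps/2$ from the quadratic term, and $\eps$ from the restriction to $X_i$. This proves (G1).
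\end{proof}

\subsection{The algorithm}

The algorithm imitates \eqref{eq:fixed} without knowing $x(\theta)$. At each level it predicts $F(x(\theta))$ from the profile obtained so far.

\begin{enumerate}
\item Compute the weights of Proposition \ref{prop:weights}.
\item Draw $\theta^0\in[-1,2]^{\cC_0}$, $U\in[0,1]^n$, and $s^*\in\cS$ uniformly and independently. Compute $x^0$.
\item For $\ell=1,\dots,L$, draw $k_\ell=\beta_\ell^6$ independent points from the law
\[
Q_{x^{\ell-1},\,2^{-\ell}}+s^*-s(x^{\ell-1},U).
\]
Let $\tilde y^\ell$ be the average of $f$ over these points. Set $\theta^\ell=\tilde y^\ell+\xi^\ell$ with fresh noise $\xi^\ell$, and compute $x^\ell$ from \eqref{eq:qp}.
\item Output $x^L$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We show that, given (P1) and (P2), the record of the algorithm's report is good with probability at least $e^{-CD}$. Until Step 4 we allow exact real arithmetic.

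Let $E_A$ be the set of vectors $\theta_A$ for which $(A,\theta_A)$ is a good record. For a fixed record and $p\in\R^\cC$, define
\[
\mathcal L_\ell(p)=\prod_{c\in A_\ell}\Psi_\ell'(\theta^\ell_c-p_c)\prod_{c\in\cC\setminus A_\ell}\big(1-\Psi_\ell(y^\ell_c-p_c)\big).
\]
By (R2), this is the likelihood of level $\ell$ of the record when $\theta^\ell=p+\xi^\ell$.

\emph{Step 1: the area formula.}
Fix $A$. Let $F_A(\theta_A)$ list the expectations of the tests in $A$ under the response to $\theta_A$, with all other entries of the report set to $1$. This map is Lipschitz. Let $J$ be its Jacobian matrix, which exists almost everywhere.

By Proposition \ref{prop:good}, for every regular $\xi$ there are $A$ and $\theta_A\in E_A$, with response $x$, such that
\[
\xi_A=\theta_A-F_A(\theta_A),\qquad\xi^\ell_c\ge y^\ell_c-F_c(x)\quad\text{for all inactive entries.}
\]
So the expected number of such pairs $(A,\theta_A)$ is at least $1/2$. Integrate first over the inactive entries of $\xi$. Then integrate over $\xi_A$, using the area formula \cite[Section 3.3]{evans}: for a Lipschitz map $G:\R^k\to\R^k$ and a measurable $g\ge0$,
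\[
\int\sum_{\theta:\,G(\theta)=\xi}g(\theta)\,d\xi=\int g(\theta)\,|\det G'(\theta)|\,d\theta .
\]
We obtain\footnote{An integral over a space of dimension zero is the value at its single point.}
\begin{equation}\label{eq:area}
\frac12\le\sum_A\int_{E_A}|\det(\Id-J)|\,(2\eps)^{-|\cC_0|}\prod_{\ell=1}^L\mathcal L_\ell(F(x))\,d\theta_A .
\end{equation}

\emph{Step 2: $|\det(\Id-J)|\le e^{CD}$ almost everywhere on $E_A$.}
Let $M$ be the diagonal matrix with the entry $\mu_\ell$ at each coordinate of $A_\ell$. By (G2),
\[
\tr M^{1/2}\le D+\sum_{\ell\ge1}2^{1-\ell}c_1\beta_\ell^3D\le CD .
\]
Apply Proposition \ref{prop:det}, at $x$, to the vector of the tests in $A$ multiplied by $M^{1/4}$. Its squared norm is at most $\tr M^{1/2}$. So $\Gamma=\sum_j\Gamma_j/w_j$ satisfies $\log\det(\Id+\Gamma)\le CD$.

Let a change $\dot\theta$ in the report cause the first-order change $\dot x$ in the response. Each $\dot x_j$ has coordinate sum zero, so
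\[
M^{1/4}J\dot\theta=\sum_{j,a}g_j(a)\,\dot x_j(a).
\]
By Cauchy--Schwarz and (R1), every vector $b$ satisfies
\[
\langle b,M^{1/4}J\dot\theta\rangle\le\sqrt{m\,b^{\mathsf T}\Gamma b}\;\|\dot x\|_w\le C\sqrt{b^{\mathsf T}\Gamma b}\;\|M^{1/2}\dot\theta\| .
\]
Thus $K=M^{1/4}JM^{-1/2}$ satisfies $KK^{\mathsf T}\preceq C\Gamma$. The matrix $J$ is similar to $M^{1/4}K$. The Cauchy--Binet formula and Cauchy--Schwarz, applied to the block matrices $(\Id\ \ M^{1/4})$ and $(\Id\ \ {-K^{\mathsf T}})$, give
\[
\det(\Id-J)^2\le\det(\Id+M^{1/2})\,\det(\Id+K^{\mathsf T}K)\le e^{CD}.
\]

\emph{Step 3: the density of a good record.}
Fix a good record, with response $x$, and let $y^*=F(x)$. The record determines all the profiles $x^{\ell-1}$. Integrating out the inactive entries, we see that the algorithm produces this record with density
\begin{equation}\label{eq:density}
3^{-|\cC_0|}\;\E_{U,s^*}\prod_{\ell=1}^L\E\big[\mathcal L_\ell(\tilde y^\ell)\big].
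\end{equation}
The inner expectation is over the $k_\ell$ points, with $U$, $s^*$, and $x^{\ell-1}$ held fixed.

Suppose first that the points were drawn from $P_x$, and write $\E^*$ for the corresponding expectation. Then $\tilde y^\ell$ has mean $y^*$. Since $(\log\Psi'_\ell)''\ge-\beta_\ell^2/2$, the expected logarithm of an active factor of $\mathcal L_\ell$ falls short of its value at $y^*$ by at most $\beta_\ell^2/k_\ell$. For an inactive factor, put $p=\Psi_\ell(y^\ell_c-y^*_c)$. By Hoeffding's lemma, its shortfall is
\[
\E^*\log\Big(1-p+p\,e^{\beta_\ell(y^*_c-\tilde y^\ell_c)}\Big)\le p\,\big(e^{\beta_\ell^2/(8k_\ell)}-1\big)\le p\,\frac{\beta_\ell^2}{k_\ell}.
\]
Together with (G2), this gives
\[
\E^*\log\mathcal L_\ell(\tilde y^\ell)\ge\log\mathcal L_\ell(y^*)-c_1D/\beta_\ell .
\]

Now restrict \eqref{eq:density} to the event $s^*=s(x,U)$, which has probability $1/W$ for every $U$. On this event the points are drawn from the law in Proposition \ref{prop:predict}, with $x'=x^{\ell-1}$ and $\rho=2^{-\ell}$. The assumption of that proposition is (G3). Apply Jensen's inequality in $U$, and at each level apply the inequality
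\[
\log\E_{Q^{\otimes k}}e^g\ge\E_{P^{\otimes k}}g-k\KL(P\|Q).
\]
It follows that the logarithm of \eqref{eq:density} is at least
\[
\sum_{\ell=1}^L\log\mathcal L_\ell(y^*)-|\cC_0|\log3-\log W-CD\sum_{\ell\ge1}\Big(\frac1{\beta_\ell}+\beta_\ell^6\,2^{-\ell/3}\Big).
\]
The series is at most $C$. So the density is at least $e^{-CD}\prod_\ell\mathcal L_\ell(F(x))$. Integrating over the good records and using \eqref{eq:area} and Step 2, we conclude that the record is good with probability at least $e^{-CD}$.

\emph{Step 4: finite precision.}
All lists and sample sizes are polynomial. The problem \eqref{eq:qp} is a convex quadratic program of polynomial size, so it can be solved in polynomial time \cite{kozlov}. Truncate the unbounded random variables outside an event of probability $\delta$. Generate the real ones to precision $\delta$, and round each $\hat y^\ell$ to precision $\delta$. Generate all discrete draws as quantiles of uniform variables.

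Couple this run with the exact one. By the proof of (R1), as long as the discrete draws agree, the profiles differ by at most $\delta$ times a polynomial. Given all random choices except $U$, each exact profile $x^\ell$ has at most $W^L$ possible values, because it depends on $U$ only through the sums $s(x^{\ell'},U)$ with $\ell'<\ell$. Hence the probability that some discrete draw differs is at most $\delta W^L$ times a polynomial. With $\log(1/\delta)$ polynomial, the rounded run therefore outputs a Nash $6\eps$-equilibrium with probability at least $\frac12e^{-CD}$.

Recall that (P1) and (P2) hold with probability at least $1/2$, and that $D\le C\log(2W)$. Running the algorithm with $\eps/6$ in place of $\eps$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

For a fixed number of actions and a fixed accuracy, the cost of finding an approximate equilibrium by sampling is controlled by the number of values of the aggregate. The number of players affects only the cost of a single trial. This gives a polynomial-time search, of the kind asked for in \cite{bab}, for a class that is defined by the form of the payoffs alone, with no assumption on the equilibria.

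Known lower bounds limit the possible improvements. Binary-action normal form games have $W=2^n$ and require $2^{\Omega(n)}$ payoff queries for some constant accuracy \cite{rubinstein}. So the running time must be at least a power of $W$. The exponent must grow with $m$, by the two-player lower bound of \cite{rubinstein}, under the randomized version of the exponential time hypothesis for PPAD. Polynomial dependence on $1/\eps$ is also unlikely. Already for anonymous games with a constant number of actions, it would give subexponential algorithms for PPAD \cite{cheng,liu}.

Our algorithm is randomized, and the equilibria that it finds use trembles, so they need not be well supported. We have not tried to optimize the exponent $(m/\eps)^{O(1)}$.

\textbf{Open problem:} For fixed $\eps$, can the exponent in Theorem \ref{theo:main} be reduced to $O(\log m)$, matching the two-player bound of \cite{lipton}? For fixed $m$, is there a deterministic scheme, or a scheme for well-supported equilibria?

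\end{document}
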